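# THE EXACT PRICE OF SMALL MEMORY IN DETERMINISTIC GLOBAL OPTIMIZATION UNDER THE VANDERBEI CONDITION

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider global minimization on a box of a function satisfying the Vanderbei condition. The best-first covering method makes some number $N$ of subdivisions and may have to store a list of length proportional to $N$. We give a deterministic method whose memory, like that of a depth-first method, is logarithmic in the size of the partition tree. On every function it makes at most $(4+\delta)N$ subdivisions plus a polylogarithmic term. We prove that the constant 4 cannot be decreased, even if the memory is a small constant fraction of $N$. The algorithm applies to any branch-and-bound tree whose bounds have finite precision.

## 1. Introduction

Guaranteed global minimization requires a bound on how fast the objective function can change. The usual one is the Lipschitz condition, on which Evtushenko's method of non-uniform coverings [1] is based. Vanderbei [2] introduced a weaker condition, satisfied by every continuous function on a box. Arutyunova, Dulliev and Zabotin [3] built two multivariate covering algorithms on it.

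The experiments in [3] show that the order of the boxes and their storage both matter. On one test function, changing the order raised the number of boxes from about $6\cdot10^5$ to $10^8$. Some runs were abandoned for lack of time or memory, and an implementation without lists was about ten times faster than one with lists. This raises the question of how much extra work a method must do if it keeps no long list.

The natural benchmark is the best-first order. For Lipschitz functions with an overestimated constant, it is optimal among all methods up to a factor depending on the dimension and the overestimate [4, 5]. Let $N$ be the number of nodes it expands. Its simulation in small memory has been studied for general search trees.

- Iterative deepening [6] may need order $N^2$ expansions. Methods that keep to the best-first order cannot in general achieve $O(N)$ with memory $o(N)$ [7].
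- Doubling the size of successive depth-first passes, as attempted in [8], gives $4N$ if suitable thresholds can be predicted. There is no guarantee that they can.
- Karp, Saks and Wigderson [9] obtained $N\exp(O(\sqrt{\log N}))$ deterministically. Borst, Dadush, Huiberts and Kashaev [10] obtained $O(N\log^3N)$ with randomization. Both allow real bounds and also charge for moving in the tree.
- The closest result is due to Helmert, Lattimore, Lelis, Orseau and Sturtevant [11]. For integer bounds and optimal value $C^*$, they obtain $O(N\log C^*)$ deterministically, with memory linear in the depth.

In this paper the logarithmic factor is replaced by $4+\delta$ (Theorem 1), and the constant 4 is shown to be optimal (Theorem 2).

The idea is to change the threshold during the traversal, so that different parts of the tree are explored to different thresholds. If a short stretch of the traversal meets mostly boxes seen before, this is taken as evidence that the threshold should be higher. Mostly new boxes are evidence that it should be lower. The evidence can be wrong, so it is combined by weighted medians and multiplicative updates. This device comes from binary search with errors [12, 13] and online prediction [14]. The lower bound ends with the classical recurrence for online bidding (see [15]).

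## 2. Problem statement and description of the algorithms

Let $P\subset\mathbb R^n$ be a closed box with edges parallel to the axes, and let $\|\cdot\|$ be the Euclidean norm. A positive function $L(\eta)$ is given.

**Definition 1** [2]. *A function $f:P\to\mathbb R$ satisfies the Vanderbei condition, or is admissible, if*

$$|f(x)-f(y)|\le L(\eta)\|x-y\|+\eta\qquad\text{for all }x,y\in P,\ \eta>0. \tag{1}$$

Put $\omega(r)=\inf_{\eta>0}(L(\eta)r+\eta)$. This function is concave, nondecreasing and subadditive, and $\omega(0+)=\omega(0)=0$. Condition (1) says that $|f(x)-f(y)|\le\omega(\|x-y\|)$.

The problem is to find an $\varepsilon$-optimal point, that is, a point $x\in P$ with $f(x)\le\min_Pf+\varepsilon$. Both algorithms use the following notation.

Fix an even integer $k\ge2$ and put $q=k^n$. To *subdivide* a box $v$ is to cut each edge into $k$ equal parts and evaluate $f$ at the centre $x_u$ of each of the $q$ children $u$. We measure cost by the number of subdivisions, counting repetitions. Boxes of depth $j$ have half-diagonal $r_j=r_0k^{-j}$. We assume $\omega(r_0)>\varepsilon$, since otherwise $x_P$ solves the problem.

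Fix a working precision $\xi\in(0,\varepsilon/2]$. Let $d$ be the least integer with $\omega(r_d)\le\varepsilon-\xi$. Boxes of depth less than $d$ are called *inner*. Give them numbers $\mathrm{num}(v)=1,\dots,V$ in depth-first order, each box preceding its descendants.

For a box $v$ of depth $j$, let $\ell(v)$ be $f(x_v)-\omega(r_j)$ rounded down to a multiple of $\xi$. Let $\kappa(v)$ be the maximum of $\ell$ over $v$ and its ancestors. Then $f\ge\kappa(v)$ on $v$. For inner boxes put

$$\mathrm{key}(v)=V\,\frac{\kappa(v)-\kappa(P)}{\xi}+\mathrm{num}(v),\qquad K=V\left(\left\lfloor \frac{2\omega(r_0)}{\xi}\right\rfloor+2\right).$$

The keys are distinct integers in $\{1,\dots,K\}$. They increase from parent to child, and the key of a box becomes known when its parent is subdivided, given the parent's key. Taking $\eta=\varepsilon/4$ in the definition of $\omega$ gives

$$\log K=O\!\left(n\log\Big(k+\frac{r_0L(\varepsilon/4)}{\varepsilon}\Big)+\log\frac\varepsilon\xi\right). \tag{2}$$

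The *record* $F$ is the least value of $f$ computed so far, rounded up to a multiple of $\xi$. It is kept together with a point $\tilde x$ such that $f(\tilde x)\le F$, and it is updated at every subdivision. Initially $\tilde x=x_P$.

### Algorithm I (best-first)

**Step 1.** Among the inner boxes not yet subdivided, take the box $v$ with the least key. If there is none, or if $\kappa(v)\ge F-\varepsilon$, return $\tilde x$.

**Step 2.** Subdivide $v$ and go to Step 1.

***Comments on Algorithm I***

**1.** This is the classical method, with ties broken by number. It keeps a list of the inner boxes that have been generated but not subdivided. We write $N=N(f)$ for its number of subdivisions.

**2.** Put $t_*=\mathrm{key}(v)-1$ if the algorithm stops at a box $v$, and $t_*=K$ if no box is left. Exactly $N\ge1$ boxes have key at most $t_*$. The numbers $N$ and $t_*$ appear only in the analysis of the next algorithm.

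### Algorithm II

The algorithm keeps a partition of $\{1,\dots,V\}$ into intervals, and we identify inner boxes with their numbers. Each interval $I$ has a *label* $a(I)\in\{0,\dots,K\}$ and a *counter* $\mu(I)$. The least current label is denoted by $a$.

**Step 0.** Choose $\delta\in(0,1]$ and put

$$\gamma=1/\lceil25/\delta\rceil,\qquad T=\lceil\gamma^{-2}\ln K\rceil,\qquad Q=16T/\gamma.$$

Start with a single interval, with label and counter 0. Set the *budget* $b=1$.

**Step 1** (new epoch). Set $w(t)=1$ for $t=1,\dots,K$.

**Step 2** (new iteration). Set $w(t)=0$ for $t\le a$. Let $\tau$ be the least integer with $\sum_{t\le\tau}w(t)\ge\frac12\sum_tw(t)$. Set $s_0=s_1=0$.

**Step 3.** While $a<\tau$ and $s_0+s_1<b$, perform the following operations.

*3.1.* Take the leftmost interval $I$ with label $a$ and *scan* it: subdivide, in the order of their numbers, its boxes with key at most $\tau$. For each such box add 1 to $s_0$ if its key is at most $a$, and add 1 to $s_1$ otherwise. Interrupt the scan if $s_0+s_1$ reaches $b$.

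*3.2.* Make the traversed initial part of $I$ an interval with label $\tau$. Its counter is the number of boxes counted in this scan. The rest of $I$, if nonempty, keeps its label, and its counter is $\mu(I)$ minus the increase of $s_0$ in this scan.

*3.3.* Recompute $a$. Return $\tilde x$ if

$$\kappa(P)+\xi\lfloor a/V\rfloor\ge F-\varepsilon. \tag{3}$$

**Step 4.** Multiply each $w(t)$ by $1+\gamma g(t)/b$, where

$$p(t)=s_1\mathbf 1[\tau\le t]+s_0\mathbf 1[\tau\ge t],\qquad g(t)=s_0+s_1-2p(t). \tag{4}$$

**Step 5.** If there are more than $Q$ intervals, merge two adjacent intervals with the least sum of counters. Their union receives the smaller label and the sum of the counters.

**Step 6.** If the sum of $s_0+s_1$ over the current epoch is at least $Tb$, double $b$ and go to Step 1. Otherwise go to Step 2.

***Comments on Algorithm II***

**1.** A scan begins by subdividing the proper ancestors of the first box of $I$, starting from $P$. These subdivisions, fewer than $d$, are called *auxiliary* and are not counted in $s_0,s_1$. A box of $I$ whose parent lies outside $I$ is a child of one of these ancestors. The scan can therefore continue as an ordinary depth-first traversal that skips every box with key above $\tau$, together with its descendants. It needs a stack of $O(qd)$ boxes.

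**2.** Call an iteration *full* if it ends with $s_0+s_1=b$. Only a full iteration can increase the number of intervals, and only by one. So each iteration starts with at most $Q$ intervals and makes at most $Q$ scans.

**3.** Call a box *covered* if its key does not exceed the label of its interval. Operation 3.2 and Step 5 preserve three properties:

- every covered box has been subdivided;
- $\mu(I)$ is at least the number of covered boxes in $I$;
- the sum of all counters is at most the number of counted subdivisions so far.

**4.** The weights are not stored individually. They are determined by $a$ and the triples $(\tau,s_0,s_1)$ of the current epoch. Above $a$, they are constant between consecutive values of $\tau$.

**Proposition 1.** *If Algorithm II stops, then $\tilde x$ is $\varepsilon$-optimal. Until it stops, $a<t_*$.*

**Proof.** Suppose (3) holds and let $x\in P$. Take a box $u$ of depth $d$ containing $x$, and let $v$ be its parent. If $v$ has been subdivided, then

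$$F\le f(x_u)+\xi\le f(x)+\omega(r_d)+\xi\le f(x)+\varepsilon.$$

Otherwise $v$ is not covered, so $\mathrm{key}(v)>a$. Then $f(x)\ge\kappa(v)\ge\kappa(P)+\xi\lfloor a/V\rfloor\ge F-\varepsilon$. In both cases $f(\tilde x)\le f(x)+\varepsilon$.

Initially $a=0<t_*$, and $a$ changes only in operation 3.2, after which (3) is tested. Suppose $a\ge t_*$. Then all $N$ boxes subdivided by Algorithm I are covered, so $F$ is at most the final record of that algorithm. If Algorithm I stopped at a box $v$, the left side of (3) is at least $\kappa(v)\ge F-\varepsilon$. If $t_*=K$, it exceeds $f(x_P)+\omega(r_0)\ge F$. In both cases (3) holds. □

In the next two propositions we consider any finite initial sequence of iterations. If the last one is ended by (3), we formally perform Step 4 for it. Let $C$ be the sum of $s_0+s_1$ over these iterations.

**Proposition 2.** *The sum of $p(t_*)$ over the iterations is at most $2N+\gamma C$.*

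**Proof.** Among the $N$ boxes with key at most $t_*$, count those that are covered, and count those that lie in an interval with label at least $t_*$. Let $\Psi$ be the sum of the two counts. Initially $\Psi=0$, and always $\Psi\le2N$.

Step 3 only raises labels, so it decreases neither count. If $\tau\le t_*$, every box counted in $s_1$ has key at most $t_*$ and becomes newly covered. If $\tau\ge t_*$, every box counted in $s_0$ has key at most $a<t_*$, and its label rises from $a<t_*$ to $\tau\ge t_*$. Hence Step 3 increases $\Psi$ by at least $p(t_*)$.

An epoch with budget $b$ has fewer than $(T+1)b$ counted subdivisions. So during that epoch all counters sum to at most $2(T+1)b\le4Tb$. When a merge occurs, there are $Q/2$ disjoint adjacent pairs of intervals. The two merged counters therefore sum to at most $8Tb/Q=\gamma b/2$.

Only covered boxes contribute to $\Psi$, each at most 2. Thus a merge decreases $\Psi$ by at most $\gamma b$. Merges occur only in full iterations, so their total effect is at most $\gamma C$. □

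**Proposition 3.** *The sum of $g(t_*)$ over the iterations is at most $3\gamma C+\gamma T$. Every epoch has $O(T)$ iterations.*

**Proof.** After Step 2, let $W_-$ and $W_+$ be the total weights of the integers below and above $\tau$. Each is at most half of the total weight, so $|W_+-W_-|\le w(\tau)$. By (4),

$$\sum_tw(t)g(t)=(s_0-s_1)(W_+-W_-)-(s_0+s_1)w(\tau)\le0.$$

Hence the total weight does not increase during an epoch, and it is always at most $K$. By Proposition 1, $w(t_*)$ is never set to zero.

Let $C_b$ and $G_b$ be the sums of $s_0+s_1$ and of $g(t_*)$ over the epoch with budget $b$. We have $|g(t_*)|\le s_0+s_1\le b$, and $\ln(1+z)\ge z-z^2$ for $|z|\le\frac12$. Therefore

$$\ln K\ge\ln w(t_*)\ge\frac{\gamma G_b}{b}-\frac{\gamma^2C_b}{b}. \tag{5}$$

Since $\ln K\le\gamma^2T$, this gives $G_b\le\gamma Tb+\gamma C_b$.

Let $B$ be the last budget. The completed epochs give $C\ge T(B-1)$, so $\sum_bTb=T(2B-1)\le2C+T$. Summing over the epochs proves the first assertion.

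An epoch has at most $T$ full iterations. Any other iteration either stops the algorithm or ends with $a\ge\tau$. In the latter case, if the epoch continues, Step 4 and the next Step 2 leave at most the fraction $(1+\gamma)/2\le0.52$ of the total weight. On the other hand, the second inequality in (5) shows that $w(t_*)\ge e^{-2\gamma(T+1)}$ throughout the epoch. So there are $O(\ln K+\gamma T)=O(T)$ such iterations. □

Below, a *word* is an integer of $O(\log(K/\delta))$ bits. It can hold a box, a key, or the record measured from $\kappa(P)$ in units of $\xi$. The number $\kappa(P)$ is stored separately.

**Theorem 1.** *For every admissible $f$ and every $\delta\in(0,1]$, Algorithm II returns an $\varepsilon$-optimal point after at most*

$$(4+\delta)N+O\big(\delta^{-5}\,d\,\log^2K\,\log 2N\big)$$

*subdivisions. It stores $O(qd+\delta^{-3}\log K)$ words. The implied constants are absolute.*

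**Proof.** By (4) and Propositions 2 and 3,

$$C=2\sum p(t_*)+\sum g(t_*)\le4N+5\gamma C+\gamma T.$$

Since $5\gamma\le\delta/5$ and $(4+\delta)(1-\delta/5)\ge4$, we obtain $C\le(4+\delta)N+T$. This holds for every finite part of the run. Hence there are $O(\log2N)$ epochs, each with $O(T)$ iterations, and the algorithm stops. Its answer is correct by Proposition 1.

By Comments 1 and 2, there are $O(dQT\log2N)$ auxiliary subdivisions. This is the stated additive term.

The stack takes $O(qd)$ words, the intervals take $O(Q)$, and the triples of an epoch take $O(T)$. The weights have a common denominator $(b/\gamma)^{O(T)}$. So the median can be computed exactly from the triples, by bisection, with a constant number of integers of $O(T)$ words each. □

**Remark.** The counting argument uses only three facts. Keys are integers in $\{1,\dots,K\}$ that do not decrease from parent to child. Expanding a node reveals the keys of its children. The stopping test succeeds once $a\ge t_*$, where $N$ nodes have key at most $t_*$.

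The theorem therefore holds for any branch-and-bound or heuristic search tree with these properties, of depth at most $d$ and branching at most $q$, provided a word can hold a node's address. When bounds on the depth and the integer costs are given, it replaces the factor $O(\log C^*)$ of [11] by $4+\delta$, at the cost of the additive term.

## 3. Optimality of the constant 4

We now consider arbitrary deterministic methods that learn about $f$ from $f(x_P)$ and from subdivisions. A method is *correct* if it stops and returns an $\varepsilon$-optimal point for every admissible $f$. Memory can be limited in two ways.

**Definition 2.** *A method has $S$ bits of memory if it has at most $2^S$ states, its state determines its next action, and its next state depends only on its state and the answer received. It may subdivide any box of the tree at any time.*

*A method is local with $s$ boxes if it stores at most $s$ boxes, subdivides only $P$ or stored boxes, and adds to its store only children of the box just subdivided. Its other memory is unrestricted.*

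In this section $P=[0,1]^n$ and $L(\eta)=e^{1/\eta}$. Then

$$\omega(r)\sim1/\ln(1/r)\qquad(r\to0). \tag{6}$$

Indeed, put $z=\ln(1/r)$. The choice $\eta=1/(z-2\ln z)$ gives the upper estimate. For the lower one, either $\eta\ge1/z$ or $L(\eta)r\ge1$.

**Theorem 2.** *For every $\delta\in(0,1)$ there are $c>0$ and $q_0$ with the following property. For any $n$ and even $k$ there are arbitrarily large integers $M$, with accuracies $\varepsilon\sim n/(2\ln M)$, for which the statement below holds whenever $\xi\le c\varepsilon$.*

*Suppose a correct deterministic method either*

*(a) has $M$ bits of memory, and $q\ge q_0$; or*

*(b) is local with at most $cM$ boxes.*

*Then it makes more than $(4-\delta)\max\{N(f),M\}$ subdivisions on some admissible $f$ with $N(f)\le M/c$.*

For $\xi=c\varepsilon$, formula (2) gives $\log K=O(\log M)$. Algorithm II is local, and its memory in bits and its additive term are then polylogarithmic in $M$. Thus the two theorems match in both models.

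### Construction of the functions

Choose the following constants in order. They depend only on $\delta$.

- An integer $R\ge3$ with $4(1-\delta/8)^{R-2}\le1$.
- A number $\beta\in(0,1)$ with
$$(1+\beta)^2(4-\delta)+R\beta\le(1-\beta)(4-\delta/2). \tag{7}$$
- $J=\lceil8/\beta\rceil$, $H=RJ+1$ and $q_0=2^{1+2/\beta}$.
- An integer $y_0\ge2/\beta$ so large that $Z=2^Hy_0$ satisfies $H\log_2(Z+2)<y_0$.
- $c=\min\{4^{-R},\ \beta/Z,\ 1/(5H+5)\}$.

For a large integer $h$ put

$$m=q^h,\quad M=my_0,\quad D=h+Z,\quad \rho=\tfrac12k^{-D},\quad \Omega=\omega(\rho),\quad \varepsilon=\frac\Omega2,\quad \Delta=\frac{\Omega}{4(H+1)}.$$

By (6), $\varepsilon\sim n/(2\ln M)$. The ratio $r_h/\rho$ does not depend on $h$, so (6) also gives $\omega(r_h)\le\Omega+\Delta/2$ for large $h$. Since $r_D\ge\rho$, all boxes of depth at most $D$ are inner.

Given numbers $\varphi(v)\in[0,\Omega]$ for these boxes, define

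$$f(x)=\min\Big\{\Omega,\ \min_v\big[\varphi(v)+\omega(\|x-x_v\|)\big]\Big\}. \tag{8}$$

This function is admissible because $\omega$ is nondecreasing and subadditive. The term belonging to $v$ can be less than $\Omega$ only within distance less than $\rho$ of $x_v$, hence only in the interior of $v$. As $k$ is even, the centres $x_v$ are distinct points of $\rho\mathbb Z^n$, so $f(x_v)=\varphi(v)$. Since $\xi<\Delta/2$,

$$\ell(v)\le\varphi(v)-\Omega\quad(\text{depth}\le D),\qquad \ell(v)>\varphi(v)-\Omega-\Delta\quad(h\le\text{depth}\le D). \tag{9}$$

Let $v_{1,0},\dots,v_{m,0}$ be the boxes of depth $h$. Below each we shall fix a *chain* $v_{i,0}\supset v_{i,1}\supset\dots\supset v_{i,Z}$, each box being a child of the preceding one.

A *grading* assigns to each position $(i,j)$ a grade in $\{0,\dots,H\}$ that is nondecreasing in $j$ and equals 0 for $j=0$. The box $v_{i,j}$ receives this grade. Boxes of depth less than $h$ receive grade 0, and all other boxes of depth at most $D$ receive grade $H+1$. The function of the grading is given by (8) with

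$$\varphi(v)=\tfrac34\Omega+\Delta\cdot\mathrm{grade}(v).$$

In particular, boxes of grade $H+1$ have $\varphi=\Omega$ and do not affect (8).

Suppose a box $u\subset v_{i,0}$ is subdivided, and let $j$ be the largest index with $u\subset v_{i,j}$. Call $\min\{j+1,Z\}$ the *reach* of this subdivision in chain $i$.

The answer depends only on the boxes and grades of chain $i$ up to the reach. Indeed, if $u=v_{i,j}$ with $j<Z$, the answer consists of the values of $\varphi$ at the children of $u$. In all other cases, only terms of boxes containing $u$ affect $f$ on $u$. Answers for boxes of depth less than $h$ are always the same.

The *total reach* of a sequence of subdivisions is the sum, over the chains, of the largest reach attained in each. A chain that is not visited contributes 0.

**Proposition 4.** *Under (a) or (b), the chains can be fixed so that the following holds for every state of the method, every grading and every $t\ge1$. If the method is started in that state and answered according to that grading, its first $t$ subdivisions have total reach at most $(1+\beta)t+\beta M$.*

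**Proof.** In case (b), take any chains. If no box inside $v_{i,0}$ is stored at the start, reach $j$ in chain $i$ requires subdividing $v_{i,0},\dots,v_{i,j-1}$. The remaining chains contribute at most $cMZ\le\beta M$.

In case (a), choose each $v_{i,j}$, $j\ge1$, independently and uniformly among the children of $v_{i,j-1}$. Fix a state and a grading. Expose the random choices one at a time, in each chain only as far as the largest reach attained. The number of exposed choices is then the total reach.

When $u$ is subdivided, call a newly exposed box a *match* if it contains $u$. Given the past, each exposed box is a match with probability at most $1/q$. All boxes exposed during one subdivision, except possibly the last, are matches.

Put $s=\lceil\beta(t+M)\rceil$. If $t$ subdivisions have total reach at least $t+s$, there are at least $s$ matches among the first $t+s$ exposed boxes. Since $q\ge q_0$, this has probability at most

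$$\binom{t+s}{s}q^{-s}\le2^{t-2s/\beta}\le2^{-t-2M}.$$

There are at most $2^M$ states and at most $(Z+2)^{Hm}<2^M$ gradings. Summing over these and over $t\ge1$ gives a probability less than 1. So for some choice of chains the total reach is always at most $t+s-1\le(1+\beta)t+\beta M$. □

The proposition holds for all gradings at once, so we may now choose the grading in response to the method's actions.

**Proof of Theorem 2.** Fix the chains from Proposition 4. Suppose, for a contradiction, that the method makes at most $(4-\delta)\max\{N(f),M\}$ subdivisions whenever $N(f)\le M/c$.

*The rounds.* The *length* of a chain is the maximum of $y_0$ and the largest reach attained in it since the start of the run. Initially, give position $(i,j)$ the least grade $\lambda\ge0$ with $j\le2^\lambda y_0$.

We divide the run into rounds $r=1,\dots,R$ with levels $\lambda_r$. Here $\lambda_1=0$, and $\lambda_{r+1}\in\{\lambda_r+1,\dots,\lambda_r+J\}$ will be chosen at the end of round $r$. Thus all levels are less than $H$.

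Let $y_1,\dots,y_m$ be the lengths at the start of round $r$. At that moment, raise to $\lambda_r+1$ every smaller grade at a position $(i,j)$ with $j>y_i$. The result is a grading consistent with all earlier answers, and we use it throughout the round.

Put $z_r=2^{\lambda_r}y_0<Z$, and call chain $i$ *short* if $y_i\le z_r$. The *tip* $v_{i,y_i}$ of a short chain has grade at most $\lambda_r$: this is true of its initial grade, and earlier rounds raised grades to at most $\lambda_{r-1}+1$. The round ends as soon as every short chain has become longer. Define

$$Y_r=\sum_iy_i,\qquad A_r=\sum_{i\text{ short}}y_i,\qquad B_r=\sum_i\min\{y_i,z_r\}.$$

Then $A_1=B_1=Y_1=M$, $B_r\le Y_r$, and $B_r$ is nondecreasing in $r$.

*Every round ends.* As long as some short chain has not become longer, no box inside its tip $v$, including $v$ itself, has been subdivided. Change $\varphi$ to 0 at any one child of $v$. No earlier answer changes. The new function has minimum 0, and all its $\varepsilon$-optimal points lie in the interior of that child.

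Different children give disjoint sets of solutions, so a correct method cannot stop at this moment. It also cannot stay in the round forever, since its whole run would then be an infinite run on one admissible function.

*A hard function for each round.* Let $C_r$ be the number of subdivisions in rounds $1,\dots,r$. Let $f_r$ be a function obtained by the change just described, immediately before the last subdivision of round $r$. On $f_r$ the method makes at least $C_r$ subdivisions.

We estimate $N(f_r)$. By (9), every box of grade above $\lambda_r$ outside the tip $v$ has a larger key than $v$. So do its descendants and the proper descendants of $v$. The remaining boxes either have depth less than $h$, or are boxes $v_{i,j}$ with $j\le\min\{y_i,z_r\}$. There are at most $B_r+2m$ of them.

Once Algorithm I has subdivided $v$, we have $F=0$. By (9), each box $u$ not yet subdivided satisfies $\kappa(u)\ge\kappa(v)>-\Omega/4-\Delta\ge F-\varepsilon$, so Algorithm I stops. As $2m\le\beta M$,

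$$\max\{N(f_r),M\}\le B_r+2m\le(1+\beta)B_r. \tag{10}$$

*Choice of the levels.* We show by induction that the levels can be chosen so that

$$B_r\le4^{r-1}M,\qquad A_r\ge(1-\beta)B_r\qquad(1\le r\le R+1). \tag{11}$$

This is clear for $r=1$. Suppose it holds up to some $r\le R$. Then $N(f_r)\le M/c$, so our supposition and (10) give $C_r\le(4-\delta)(1+\beta)B_r$.

In round $s$, every chain that becomes longer attains its new length as a reach, and every short chain becomes longer. So the total reach of round $s$ is at least $A_s+Y_{s+1}-Y_s$. Apply Proposition 4 to each round $s\le r$ and sum. Using $A_1=Y_1$, $M\le B_r$ and (7), we obtain

$$\sum_{s=2}^rA_s+Y_{r+1}\le(1+\beta)C_r+r\beta M\le(1-\beta)(4-\delta/2)B_r. \tag{12}$$

In particular $Y_{r+1}\le4B_r$. The lengths $y_i'$ at the end of round $r$ therefore satisfy

$$\sum_{\lambda\ge0}2^\lambda y_0\cdot\#\{i:\ y_i'>2^\lambda y_0\}\le2Y_{r+1}\le8B_r.$$

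Among the $J\ge8/\beta$ candidates for $\lambda_{r+1}$, choose one whose term in this sum is at most $\beta B_r$. That term equals $B_{r+1}-A_{r+1}$. Since $B_r\le B_{r+1}\le Y_{r+1}\le4B_r$, both parts of (11) hold for $r+1$.

*The bidding recurrence.* From (11), (12) and $Y_{r+1}\ge B_{r+1}$ we get

$$B_2+\dots+B_{r+1}\le(4-\delta/2)B_r\qquad(1\le r\le R).$$

For $2\le r\le R$ put $\sigma_r=(B_2+\dots+B_{r+1})/(B_2+\dots+B_r)$, so that $\sigma_r\ge1$. The last inequality gives $\sigma_2<4$. For $r\ge3$, since $1-1/\sigma\le\sigma/4$ for all $\sigma>0$, it gives

$$\sigma_r\le(4-\delta/2)\Big(1-\frac1{\sigma_{r-1}}\Big)\le\Big(1-\frac\delta8\Big)\sigma_{r-1}.$$

Hence $\sigma_R<4(1-\delta/8)^{R-2}\le1$, a contradiction. □

The construction uses a modulus that is almost constant over many successive scales. The Vanderbei condition permits this, whereas Lipschitz and Hölder moduli do not behave in this way. Theorem 2 does not determine the best constant for those narrower classes, for randomized methods, or for methods charged for single evaluations instead of subdivisions.
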